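# Output-Sensitive Pareto Set Identification in Vector Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider $(\epsilon,\delta)$-PAC identification of the Pareto set of $K$ arms whose mean vectors are ordered by a polyhedral cone. Existing gap-dependent guarantees pay $\log K$ for a union bound over the arms, and the guarantee of PaVeBa also pays the squared ordering complexity $\beta^2$. We replace $K$ in the logarithm by $\kappa$, which is one plus the smaller of the number of $\epsilon$-optimal arms and the number of suboptimal arms. Our algorithm does not know $\kappa$. It uses $O(H\log(\kappa\Lambda/\delta))$ samples, in expectation and with probability $1-\delta$. Here $H$ is a sum of inverse squared Euclidean gaps, $\Lambda$ is logarithmic in the inverse of the smallest gap, and the constant depends on neither the cone nor the dimension. We also determine the worst-case sample complexity up to a universal constant, for every size of the Pareto set and every polyhedral ordering cone other than a half-space.

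## 1 INTRODUCTION

When rewards are vectors and preferences are given by a cone, best arm identification becomes the task of finding all undominated arms. Auer et al. (2016) gave a gap-dependent analysis for the componentwise order. Ararat and Tekin (2023) extended the problem to polyhedral cones and introduced the ordering complexity $\beta$. Karagözlü et al. (2024) then proposed the elimination algorithm PaVeBa. With $K$ arms, $D$ objectives, noise level $\sigma$ and gaps $\widetilde\Delta(x)\le\beta\sigma$, their main theorem bounds its sample complexity by the order of

$$\sum_{x}\frac{\beta^2\sigma^2}{\widetilde\Delta(x)^2}\log\frac{\beta\sigma DK}{\delta\,\widetilde\Delta(x)}.\tag{1}$$

For the componentwise order, Kone et al. (2023) reduced the logarithm to the order of $\log(KD\log(1/\widetilde\Delta(x))/\delta)$. This is the best gap-dependent guarantee at a fixed $\delta$ that we know of. They point to the unknown number of optimal arms as the obstacle to a smaller union bound.

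Another line of work studies exact identification in parametric models as $\delta\to0$ (Crepon et al., 2024; Kone et al., 2024; Shukla and Basu, 2024; Das et al., 2025; Xue et al., 2026). It aims at the best coefficient of $\log(1/\delta)$ on a fixed instance. That limit does not reveal the cost of the union bound.

For scalar rewards, $\log K$ can be avoided in best arm identification (Karnin et al., 2013; Jamieson et al., 2014). It can be replaced by $\log k$ in top-$k$ identification (Chen et al., 2016, 2017). In both problems the size of the answer is known. Answers of unknown size have been treated for queries that err with a fixed probability, by Mallmann-Trenn et al. (2017) for skylines and by Gu et al. (2025) for counting. Those models have no unknown gaps.

Pareto set identification has both unknowns, and they interact. If the confidence level is tuned to too small an answer, a Pareto arm may be underestimated. The arms it dominates can then appear tied and be sampled indefinitely, just as if the gaps were small. We introduce *Audited Pareto Search* (AuPaS), which separates the two causes by repeating its inconclusive comparisons on new samples.

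AuPaS improves (1) in four ways. It replaces $K$ by $\kappa$, removes $D$, reduces the dependence on the gaps inside the logarithm, and pays $\beta^2$ only where the geometry of the instance requires it. In the setting of Kone et al. (2023), it replaces $\log K$ by $\log\kappa$. A lower bound shows that $\log\kappa$ is the correct order for every size of the Pareto set.

## 2 PROBLEM DEFINITION

Let $\mathcal X$ be a set of $K\ge2$ arms. The $n$th pull of $x$ returns $f(x)+\eta_n(x)\in\mathbb R^D$. The noise vectors are independent and centered. They are norm-subgaussian with a known parameter $\sigma$, that is, $\mathbb P\{\|\eta_n(x)\|\ge t\}\le2e^{-t^2/(2\sigma^2)}$ for all $t\ge0$. Norms and distances $d(\cdot,\cdot)$ are Euclidean. The letter $c$ denotes universal constants.

The cone $C=\{v: w_n^{\mathsf T}v\ge0\ \forall n\in[N]\}$ has nonempty interior. Its normals $w_n$ are unit vectors, and none is redundant. Arm $y$ *weakly dominates* $x$ if $f(y)-f(x)\in C$. The Pareto set $P^*$ consists of the arms that no other arm weakly dominates. We assume that no two distinct arms weakly dominate each other. Every arm is then weakly dominated by a Pareto arm, possibly itself.

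Put $\alpha_n=\max\{w_n^{\mathsf T}u:u\in C,\|u\|\le1\}$. For $v=f(y)-f(x)$, the gap functions of Ararat and Tekin (2023, Propositions 4.2 and 4.3) are

$$m(x,y)=\min_n\,(w_n^{\mathsf T}v)^+/\alpha_n,\qquad M(x,y)=d(v,C\cap(v+C)).$$

The constants $\beta_1,\beta_2\ge1$ are the smallest ones for which $M\le\beta_1d(v,C)$ and $m\le\beta_2d(v,(\operatorname{int}C)^c)$ for all $v$. They are finite, and $\beta_2\le1/\min_n\alpha_n$ (their Theorem 2.4). Let $\beta=\max\{\beta_1,\beta_2\}$.

For $\epsilon\ge0$, let $\Delta^*(x)=\max_{y\in P^*}m(x,y)$ and $\Pi_\epsilon=\{x:\Delta^*(x)\le\epsilon\}$. We keep the success condition of Karagözlü et al. (2024).

**Definition 1.** *A random set $P$ is an $(\epsilon,\delta)$-PAC Pareto set if $P^*\subseteq P\subseteq\Pi_\epsilon$ with probability at least $1-\delta$.*

The gaps in (1) are $\widetilde\Delta(x)=\max\{\Delta^*(x),\epsilon\}$ for $x\notin P^*$ and $\widetilde\Delta(x)=\max\{\Delta(x),3\epsilon\}$ for $x\in P^*$, where

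$$\Delta(x)=\min\Big\{\min_{y\in P^*\setminus\{x\}}\min\{M(x,y),M(y,x)\},\ \min_{y\notin P^*}\big(M(y,x)+2\Delta^*(y)\big)\Big\}.$$

We measure gaps with the signed distance to the boundary of $C$ (cf. Hiriart-Urruty, 1979). With $C^+$ the dual cone, it is

$$s(v)=\min_{w\in C^+,\,\|w\|=1}w^{\mathsf T}v=d(v,(\operatorname{int}C)^c)-d(v,C).$$

The first expression shows that $s$ is superadditive and 1-Lipschitz. Write $s(x,z)=s(f(z)-f(x))$ and $s^-(x,z)=\max\{-s(x,z),0\}$. With $\epsilon_0=\epsilon/\beta_2$, define

$$g(x)=\max_{z\ne x}s(x,z),\qquad\rho(x)=\max\{g(x),\epsilon_0-g(x)\},\qquad\gamma(z)=\min_{x\in\mathcal X}\max\{\rho(x),s^-(x,z)\}.$$

Thus $\rho(x)$ is the precision needed to classify $x$. The gap $\gamma(z)$ also accounts for the role of $z$ in classifying other arms. We have $\rho\ge|g|$ and $\epsilon_0/2\le\gamma\le\rho$. Our bounds involve

$$h(x)=1+\frac{\sigma^2}{\gamma(x)^2},\qquad H=\sum_xh(x),\qquad\Lambda=\log\big(e\max_xh(x)\big),$$

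$$\kappa=1+\min\{|\Pi_\epsilon|,\ K-|P^*|\}.$$

## 3 AUDITED PARETO SEARCH

AuPaS works in phases. A phase has an integer guess $q$ and a budget $B\ge K$. The guess is meant to exceed both $\kappa$ and $\Lambda$. With $L=5\log q$, the phase uses an ordinary radius and a cautious radius,

$$u(n)=8\sigma\sqrt{\frac{L}{\min\{n,2^q\}}},\qquad U(n)=8\sigma\sqrt{\frac{L+\log^+(B/(q^2n))}{\min\{n,2^q\}}}.$$

Let $u_\infty=u(2^q)$. The ordinary radius is reliable for about $q$ arms at a time. The cautious radius is reliable for all arms together.

A *pool* stores a count $n(z)$ and a sample mean $\mu(z)$ for each arm. It is started by pulling every arm once. The basic operation is a *stage* of size $\ell$, which searches the pool for an arm dominating $x$.

**Stage$(x,\ell)$**

1. Pull $x$ a block of $\ell$ times, and let $v$ be the average.
2. For each step $t=1,\dots,\ell$, let $z_t$ maximize $s(\mu(z)-v)+u(n(z))$ over $z\ne x$. Record the maximum $\theta_t$ and the count $n_t=n(z_t)$. Pull $z_t$ once and add the reward to the pool.
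3. Draw $\hat t$ uniformly from the $\lceil\ell/2\rceil$ steps with the largest $n_t$, breaking ties by index. Pull $\hat z=z_{\hat t}$ a block of $\ell$ times, and let $v'$ be the average.
4. With $\theta=\min_t\theta_t$ and $\xi=s(v'-v)$, report
$$\overline g=\theta+u(\ell),\quad\underline g=\xi-2u(\ell),\quad\overline G=\theta+U(\ell),\quad\underline G=\xi-2U(\ell).$$

The two blocks are not added to the pool.

A phase also has a mode $b\in\{\mathrm{acc},\mathrm{rej}\}$. Decisions of type $b$ use the cautious radius.

| Mode | Accept $x$ if | Otherwise, reject $x$ if |
|---|---|---|
| acc | $\overline G\le\epsilon_0$ | $\underline g>0$ |
| rej | $\overline g\le\epsilon_0$ | $\underline G>0$ |

A stage that leads to no decision is *open*.

**Phase$(b,q,B)$**

1. *Main run.* Start a pool. For each arm $x$ in turn, run stages of sizes $1,2,4,\dots$ until $x$ is decided. After every stage, check the following in order.
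   - If more than $q$ decisions of type $b$ have been made, return ALARM.
   - If all arms are decided, return the set of accepted arms.
   - If the open stages have total size at least $B$, go to the audit.
2. *Audit.* Start a second pool. Using it, replay every open stage with the same $x$ and $\ell$, and let $\underline g',\overline g'$ be the new reports. *Flag* an open stage if at least one of the following holds:
   - (F1) $\overline g\le\epsilon_0$ or $\underline g>0$;
   - (F2) $\overline g-\underline g\le8u_\infty$;
   - (F3) $\underline g'>\overline g$.
3. Return ALARM if the flagged stages have total size at least $B/2$. Otherwise return BUDGET.

Each flag is evidence that $q$ is too small. Under (F1), only caution prevented a decision. Under (F2), the finest resolution was insufficient. Under (F3), the second pool found a dominating arm that the first pool missed.

**Algorithm 1: AuPaS.** Run one copy of the following loop for each mode, alternating their pulls. Output the first set returned. The constant $A$ equals $2$ except in Remark 2.

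1. Set $q=\lceil100A/\delta\rceil$ and $V=K$.
2. Run Phase$(b,q,\lceil VL\rceil)$ with $L=5\log q$.
3. After ALARM, set $q\leftarrow q^2$. After BUDGET, set $V\leftarrow2V$ and $q\leftarrow q+1$. Return to line 2.

Several ingredients are borrowed. Squaring a guess of the output size is due to Chan (1996), and Mallmann-Trenn et al. (2017) use it for noisy skylines. Unequal confidence levels on the two sides of a decision appear in LUCB++ (Simchowitz et al., 2017). The radius $U$ is modeled on MOSS (Audibert and Bubeck, 2009). Drawing a candidate from past optimistic choices follows Bubeck et al. (2009). The audit is, to our knowledge, new.

## 4 TECHNICAL ANALYSIS

**Implementation of AuPaS.** If $\min_nw_n^{\mathsf T}v\ge0$, then $s(v)$ equals this minimum. Otherwise $s(v)=-d(v,C)$, which is computed by a convex quadratic program. A stage of size $\ell$ needs at most $K+\ell$ evaluations of $s$.

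**Sample Complexity of AuPaS.** All proofs are in the supplementary materials. We first relate our quantities to the earlier ones.

**Proposition 1.** *Every arm satisfies $\gamma(x)\ge\widetilde\Delta(x)/(6\beta)$. Moreover,*

$$H\log\frac{\kappa\Lambda}{\delta}\le3\sum_xh(x)\log\frac{K\log(eh(x))}{\delta}.$$

Let $\tau$ be the total number of pulls, and let $\delta\in(0,1/2]$. We begin with the worst case.

**Theorem 1.** *Let $\epsilon>0$ and $n_0=\lceil\sigma^2/\epsilon_0^2\rceil$. Run AuPaS with each pull replaced by the average of $n_0$ pulls, and with $\sigma$ replaced by $\sigma/\sqrt{n_0}$. With probability at least $1-\delta$, it returns a set $P$ with $P^*\subseteq P\subseteq\Pi_\epsilon$, and*

$$\tau\le c\,K\Big(1+\frac{\beta_2^2\sigma^2}{\epsilon^2}\Big)\log\frac\kappa\delta.$$

*The same bound holds for $\mathbb E\tau$.*

Our main result is the gap-dependent bound.

**Theorem 2.** *Let $\epsilon\ge0$ and $H<\infty$, which is automatic if $\epsilon>0$. With probability at least $1-\delta$, AuPaS returns a set $P$ with $P^*\subseteq P\subseteq\Pi_\epsilon$, and*

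$$\tau\le c\,H\log\frac{\kappa\Lambda}{\delta}.$$

*The same bound holds for $\mathbb E\tau$.*

When $\widetilde\Delta(x)\le\beta\sigma$ for all $x$, Proposition 1 shows that this bound never exceeds (1) by more than a constant factor. For larger gaps, the term $1$ in $h(x)$ can dominate. Alternating with PaVeBa then gives the smaller of the two high-probability bounds, up to a constant.

If the number of $\epsilon$-optimal arms is bounded, $K$ leaves the logarithm entirely. The same happens if the number of suboptimal arms is bounded. The remaining dependence on $\kappa$ is necessary.

**Theorem 3.** *Let $N\ge2$, $\epsilon>0$, $\delta\le1/4$ and $1\le k\le K$. Suppose that an algorithm returns an $(\epsilon,\delta)$-PAC Pareto set on every instance. Then there is an instance with $|P^*|=|\Pi_\epsilon|=k$ on which*

$$\mathbb E\tau\ge\frac{K\beta_2^2\sigma^2}{768\,\epsilon^2}\log\frac{1+\min\{k,K-k\}}{\delta}.$$

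For $\epsilon\le\beta_2\sigma$, Theorems 1 and 3 match up to a universal constant. In this range $H\le5K\beta_2^2\sigma^2/\epsilon^2$, so the term $H\log(\kappa/\delta)$ of Theorem 2 is also necessary on these instances.

**Remark 1 (the role of $\beta$).** Karagözlü et al. (2024) leave open how a gap-dependent lower bound should depend on $\beta$. Since $\widetilde\Delta\ge\epsilon$, Theorem 3 shows that the factor $\beta_2^2$ in (1) is needed on some instances of every cone it covers. However, it is not needed on every instance.

Take $C=C_\phi\times\mathbb R_+$, where $C_\phi$ is a planar cone of angle $\phi<\pi/2$. Then $\beta\ge1/\sin\phi$. Choose $a\in C_\phi$ at distance at least $\sigma$ from its boundary. Let $f(x_0)=(0,0,\sigma)$, let $f(x_i)=(-ia,0)$ for $1\le i<K$, and let $\epsilon=\sigma/2$. All gaps $\widetilde\Delta$ lie in $[\sigma,2\sigma]$, while $\gamma\ge\sigma$ and $\kappa=2$. Thus (1) has order $\beta^2K\log(\beta K/\delta)$, whereas AuPaS uses $O(K\log(1/\delta))$ samples.

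**Remark 2 (other noise models).** The analysis of the algorithm needs only a superadditive function $s$ with $s(0)=0$ that is 1-Lipschitz in some norm, together with inequality (S.1) in that norm for some $A\ge2$. It gives the bound $cH\log(A\kappa\Lambda/\delta)$.

For the componentwise order with $\sigma$-subgaussian coordinates, use the maximum norm, $s(v)=\min_iv_i$, $\epsilon_0=\epsilon$ and $A=2D$. The proof of Proposition 1 applies with $\beta=1$ to the gaps of Auer et al. (2016) and Kone et al. (2023). This gives the improvement of the latter bound stated in Section 1.

For $\sigma$-subgaussian vectors and a general cone, a $1/2$-net of the sphere gives (S.1) with $A=5^D$. The dimension is then added to the logarithm. In Remark 3 of Karagözlü et al. (2024), it multiplies the logarithm.

The proof of Theorem 2 has three parts, each failing with probability $O(q^{-2})$. Any set returned by a phase is correct, whatever the guess (Lemma 4). A sufficient guess raises no alarm (Lemma 5). A sufficient budget is not increased, even when the guess is too small (Lemma 7). Hence neither parameter overshoots.

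## 5 CONCLUSION

The union bound in Pareto set identification need only cover the smaller side of the answer, and the size of that side need not be known. This gives the optimal worst-case rate for every size of the Pareto set, and a gap-dependent bound whose constant is free of the cone and the dimension.

We do not claim optimality on each instance. As $\delta\to0$, asymptotically optimal methods can have a smaller coefficient than $H$. For $\epsilon=0$, some iterated logarithm is needed already with two scalar arms (see Jamieson et al., 2014). For scalar best arm identification, however, gap entropy gives a finer term than $H\log\Lambda$ (Aronow et al., 2026; Yao et al., 2026). Our constants are not optimized, and we have not tested AuPaS numerically.

# Supplementary Materials

## 1 PROOFS FOR THE UPPER BOUNDS

### 1.1 Preliminary Results on the Gaps

For each arm $x$, fix $z^*(x)\ne x$ with $s(x,z^*(x))=g(x)$. Define

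$$T_{\rm acc}=\{x:g(x)\le\epsilon_0\},\qquad T_{\rm rej}=\{x:g(x)>0\}.$$

Call a set $P$ *correct* if $P\subseteq T_{\rm acc}$ and $\mathcal X\setminus P\subseteq T_{\rm rej}$.

**Lemma 1.**

1. *For all arms, $s(x,z)\ge s(x,y)+s(y,z)$, $\ m(x,y)\le\beta_2s(x,y)^+$ and $M(x,y)\le\beta_1s^-(x,y)$.*
2. *A correct set satisfies $P^*\subseteq P\subseteq\Pi_\epsilon$. Also, $1+\min_b|T_b|\le\kappa$.*
3. *If $g(x)>0$, then $g(z^*(x))\le0$. Hence $Z^*=\{z^*(x):x\in T_{\rm rej}\}$ has at most $\min_b|T_b|$ elements.*

*Proof.* Part 1 follows from superadditivity and the definitions of $\beta_1,\beta_2$. It gives $T_{\rm acc}\subseteq\Pi_\epsilon$. Clearly $T_{\rm rej}\cap P^*=\emptyset$, and part 2 follows.

For part 3, suppose $s(z^*(x),y)>0$ for some $y$. Then $s(x,y)>g(x)>0=s(x,x)$. So $y\ne x$, which contradicts the definition of $g(x)$. Thus $Z^*\subseteq T_{\rm acc}$, and $|Z^*|\le|T_{\rm rej}|$ by construction. ∎

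### 1.2 Proof of Proposition 1

Since $\gamma\ge\epsilon/(2\beta)$, it suffices to compare $\gamma$ with $\Delta^*$ and $\Delta$.

Let $z\notin P^*$. Then $g(z)\ge0$ and $\Delta^*(z)\le\beta g(z)$. For every $x$,

$$g(z)\le s(x,z^*(z))-s(x,z)\le\rho(x)+s^-(x,z).$$

Hence $\gamma(z)\ge g(z)/2\ge\Delta^*(z)/(2\beta)$.

Now let $z\in P^*$. We bound each term in the minimum defining $\gamma(z)$.

*Case 1: $x\in P^*\setminus\{z\}$.* Then $s^-(x,z)\ge M(x,z)/\beta\ge\Delta(z)/\beta$.

*Case 2: $x\notin P^*$.* Then $\max\{\rho(x),s^-(x,z)\}\ge(2g(x)+s^-(x,z))/3\ge\Delta(z)/(3\beta)$.

*Case 3: $x=z$.* Put $y=z^*(z)$, so that $\rho(z)\ge-s(z,y)$. If a Pareto arm $y'\ne z$ weakly dominates $y$, then

$$-s(z,y)\ge-s(z,y')\ge M(z,y')/\beta\ge\Delta(z)/\beta.$$

Otherwise $y\notin P^*$, and $z$ is its only Pareto dominator. Then $\Delta(z)\le2m(y,z)\le2\beta s(y,z)\le-2\beta s(z,y)$.

This proves the first claim. For the second, let $h_{\max}=\max_xh(x)$. If $h(x)\ge h_{\max}/K$, then $\Lambda\le K\log(eh(x))$. The other arms contribute at most $h_{\max}$ to $H$. Therefore

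$$H\log\Lambda\le2\sum_xh(x)\log\big(K\log(eh(x))\big).$$

Add $H\log(\kappa/\delta)$ and use $\kappa\le K$. ∎

### 1.3 Concentration

The next lemma uses the hyperbolic cosine method of Pinelis (1994).

**Lemma 2.** *Consider a sequence of pulls in which each pull is assigned to the sequence before its reward is seen. Let $S_i$ be the sum of its first $i$ noise vectors, for the indices $i$ that are reached. Conditionally on the history before the sequence starts,*

$$\mathbb P\{\exists i\le n:\|S_i\|\ge t\}\le A\exp\Big(-\frac{t^2}{32\sigma^2n}\Big)\quad\text{with }A=2.\tag{S.1}$$

*Proof.* Let $\lambda>0$. The function $y\mapsto\cosh(\lambda\sqrt y)$ is convex on $[0,\infty)$. The two numbers $\|a\pm v\|^2$ lie between the two numbers $(\|a\|\pm\|v\|)^2$ and have the same average. Hence

$$\tfrac12\cosh(\lambda\|a+v\|)+\tfrac12\cosh(\lambda\|a-v\|)\le\cosh(\lambda\|a\|)\cosh(\lambda\|v\|).$$

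Let $\eta'$ be an independent copy of a noise vector $\eta$. By Jensen's inequality, the symmetry of $\eta-\eta'$, and convexity,

$$\mathbb E\cosh(\lambda\|a+\eta\|)\le\mathbb E\cosh(\lambda\|a+\eta-\eta'\|)\le\cosh(\lambda\|a\|)\,\mathbb E\cosh(2\lambda\|\eta\|).$$

Integrating the tail bound gives $\mathbb E\|\eta\|^{2j}\le2\,j!\,(2\sigma^2)^j$. Since $2(j!)^2\le(2j)!$ for $j\ge1$, the last expectation is at most $e^{8\lambda^2\sigma^2}$. Thus $\cosh(\lambda\|S_i\|)e^{-8\lambda^2\sigma^2i}$ is a supermartingale. Ville's inequality bounds the probability in (S.1) by $2e^{-\lambda t+8\lambda^2\sigma^2n}$. Take $\lambda=t/(16\sigma^2n)$. ∎

### 1.4 Lemmata for the Proof of Theorem 2

Fix a phase. All probabilities are conditional on the history before it. Since $q\ge\max\{200,A\}$, we have $Ae^{-L}\le p$, where $p=q^{-4}$.

An arm $z$ is *valid* in a pool if $\|\mu(z)-f(z)\|\le u(n(z))$ at all times. A stage is *accurate* if both block averages are within $u(\ell)$ of their means. Let $E$ be the event that every block average of the main run is within $U(\ell)$ of its mean.

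The Lipschitz property of $s$ gives the following for an accurate stage of $x$:

$$\underline g\le g(x),\qquad\text{and}\qquad g(x)\le\overline g\ \text{ if $z^*(x)$ is valid in the pool used}.\tag{S.2}$$

On $E$, the same statements hold for $\underline G$ and $\overline G$ in every stage of the main run.

**Lemma 3.**

1. *The open stages have total size below $2B$. All stages of the main run have total size at most $5B$. The phase makes at most $23B$ pulls.*
2. *A fixed arm is invalid in a given pool with probability at most $2qp$. It has an inaccurate stage in the main run with probability at most $4qp$.*
3. *The inaccurate stages of the main run and the audit have expected total size at most $14pB$.*
4. *$\mathbb P(E^c)\le10/q^2$.*

*Proof.* In the main run, the size of a stage of $x$ is one plus the total size of the earlier stages of $x$, all of which are open. Before any stage, the open total is at most $B-1$. So the final open total $F$ is below $2B$. The deciding stages have total size at most $K+F$, which gives the bound $5B$. A stage makes $3\ell$ pulls, and starting the two pools takes $2K$ pulls. This proves part 1.

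The function $nu(n)$ is increasing. Applying (S.1) on each range $2^i\le n<2^{i+1}$ bounds the probability of invalidity by

$$\sum_{i\ge0}A\exp\big(-L\,2^{(i-q)^+}\big)\le(q+2)p\le2qp.$$

Given the past, a block of size $2^i$ has error above $u(2^i)$ with probability at most the $i$th term of this sum. An arm has at most one stage of each size in the main run, so part 2 follows. Each stage is inaccurate with conditional probability at most $2p$, so part 3 follows from part 1.

Finally, a block of size $\ell$ has error above $U(\ell)$ with conditional probability at most $pq^2\ell/B$. The blocks of the main run have total size at most $10B$, which gives part 4. ∎

**Lemma 4.** *The phase returns an incorrect set with probability at most $22/q^2$.*

*Proof.* *Mode acc.* Let $Q=\{x:g(x)\le0\}$, and fix $Q_0\subseteq Q$ of size $\min\{|Q|,q+1\}$. Assume that $E$ holds, and that every $x\in Q_0$ is valid and has only accurate stages in the main run. By Lemma 3, this fails with probability at most $10/q^2+6q(q+1)p\le22/q^2$.

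Suppose a set is returned. By (S.2), no arm of $Q_0$ was rejected, so all of them were accepted. At most $q$ arms were accepted, so $Q_0=Q$. Hence every rejected arm lies in $T_{\rm rej}$. If $g(x)>\epsilon_0$, then $z^*(x)\in Q$ by Lemma 1, so $z^*(x)$ is valid. Every stage of $x$ then has $\overline G\ge g(x)>\epsilon_0$, and $x$ was not accepted.

*Mode rej.* Let $Q=\{x:g(x)>\epsilon_0\}$, and choose $Q_0$ as before. Assume that $E$ holds and that, for every $x\in Q_0$, the arm $z^*(x)$ is valid and all stages of $x$ in the main run are accurate. The failure probability obeys the same bound.

Suppose a set is returned. By (S.2), no arm of $Q_0$ was accepted. At most $q$ arms were rejected, so $Q_0=Q$. Hence every accepted arm lies in $T_{\rm acc}$. A rejected arm has $g(x)\ge\underline G>0$. ∎

**Lemma 5.** *If $q\ge\max\{|T_b|,3\Lambda\}$, the phase returns ALARM with probability at most $13/q^2$.*

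*Proof.* We have $2^{q/2}\ge e^\Lambda\ge h_{\max}$ and $2^{q/2}>4096L$. Therefore $8u_\infty<\min_x\gamma(x)$.

Assume three things: $E$ holds, every arm of $Z^*$ is valid in the first pool, and the inaccurate stages have total size below $B/4$. By Lemmas 1 and 3 and Markov's inequality, this fails with probability at most $10/q^2+2q^2p+56p\le13/q^2$.

By (S.2), every stage of the main run has $\underline G\le g(x)\le\max\{\overline G,0\}$. So decisions of type $b$ are made only on arms of $T_b$, and there are at most $q$ of them. It remains to examine the audit.

Consider an open stage that is accurate and has an accurate replay. Then

$$\max\{\underline g,\underline g'\}\le g(x)\le\max\{\overline g,0\}.$$

If (F1) fails, then $\underline g\le0\le\epsilon_0<\overline g$. Thus $\underline g'\le\overline g$ and $\overline g-\underline g\ge\rho(x)>8u_\infty$, so the stage is not flagged.

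If (F1) holds, then, because the stage is open, the test of type $b$ passes with $u(\ell)$ and fails with $U(\ell)$. Passing implies $x\in T_b$. Failing implies $U(\ell)>u(\ell)$, so $\ell<B/q^2$. Such stages have total size at most $2|T_b|B/q^2<B/4$.

The flagged total is therefore below $B/2$. ∎

Set $n^*(x)=(192\sigma/\gamma(x))^2L$. Then

$$n\ge n^*(x)\quad\Longrightarrow\quad u(n)\le\max\{\gamma(x)/24,\,u_\infty\}.\tag{S.3}$$

We classify steps and stages as follows.

- A step is *young* if $n_t<n^*(z_t)$.
- A step is *noisy* if, before its pull, $\|\mu(z_t)-f(z_t)\|>\max\{u(n_t),\gamma(z_t)/24\}$.
- A stage is *young* if $\ell<n^*(x)$ or at least $\ell/4$ of its steps are young.
- A stage is *noisy* if it is inaccurate, step $\hat t$ is noisy, or at least $\ell/4$ of its steps are noisy.
- A stage that is neither young nor noisy is *regular*.

The next lemma does not assume that any arm is valid. This is why it applies when $q$ is too small.

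**Lemma 6.** *Let $r=\max\{\rho(x),24u_\infty\}$. A regular stage of $x$ with $\overline g\ge0$ satisfies $\overline g-\underline g\le r/3$.*

*Proof.* By (S.3) and $\gamma(x)\le\rho(x)$, we have $u(\ell)\le r/24$. Put $\Gamma_t=\max\{r,s^-(x,z_t)\}$, so that $\Gamma_t\ge\gamma(z_t)$.

Suppose step $t$ is not noisy and $u(n_t)\le\Gamma_t/24$. Then the errors of $\mu(z_t)$ and $v$, and the radii $u(n_t)$ and $u(\ell)$, are each at most $\Gamma_t/24$. Hence

$$0\le\overline g\le\theta_t+u(\ell)\le s(x,z_t)+\Gamma_t/6.$$

If $\Gamma_t>r$, the right side would equal $-5\Gamma_t/6<0$. So every such step satisfies

$$\Gamma_t=r\qquad\text{and}\qquad\overline g\le s(x,z_t)+r/6.\tag{S.4}$$

Fewer than $\ell/2$ steps are young or noisy. At least $\lfloor\ell/2\rfloor+1$ steps have $n_t\le n_{\hat t}$. So one of the latter steps, say $t$, is neither young nor noisy. By (S.3), it has $u(n_t)\le\Gamma_t/24$, and (S.4) applies to it. Therefore $u(n_{\hat t})\le u(n_t)\le r/24$.

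Now (S.4) applies to $\hat t$ and gives $\overline g\le s(x,\hat z)+r/6$. Accuracy gives $\underline g\ge s(x,\hat z)-4u(\ell)\ge s(x,\hat z)-r/6$. ∎

**Lemma 7.** *If $B\ge2^{21}HL$, the phase returns BUDGET with probability at most $1/q^2$.*

*Proof.* Consider an open stage of $x$. Suppose that the stage and its replay are regular, and that $z^*(x)$ is valid in the second pool. We claim that the stage is flagged.

Assume (F1) fails, so that $\underline g\le0\le\epsilon_0<\overline g$. Lemma 6 gives $\overline g-\underline g\le r/3$. If $r=24u_\infty$, this is (F2). Otherwise $r=\rho(x)$, and

$$g(x)\ge\underline g>\epsilon_0-\rho(x)/3.$$

This forces $\rho(x)=g(x)>0$, so $\overline g\le g(x)/3$. In the replay, (S.2) gives $\overline g'\ge g(x)$. Lemma 6 then gives $\underline g'\ge2g(x)/3>\overline g$, which is (F3). This proves the claim.

We now bound the total size of the other open stages. Let $\Sigma=\sum_xn^*(x)$. The hypothesis gives $\Sigma\le B/48$.

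*Young stages.* In one pool, each value of $n(z)$ is recorded by at most one step that pulls $z$. So there are at most $\Sigma$ young steps. The stages with at least $\ell/4$ young steps thus have total size at most $4\Sigma$. Those with $\ell<n^*(x)$ have total size at most $2\Sigma$. Over both pools, young stages have total size at most $12\Sigma\le B/4$.

*Noisy stages.* By (S.1), the expected number of noisy steps in one pool is at most

$$\sum_z\sum_{n\ge1}A\exp\big(-2L\max\{1,n/n^*(z)\}\big)\le Ae^{-2L}\Big(1+\frac1{2L}\Big)\Sigma\le p\Sigma.$$

If a stage has $j$ noisy steps, then $\hat t$ is noisy with conditional probability at most $2j/\ell$. Together with Lemma 3, this bounds the expected total size of noisy stages over both pools by

$$14pB+2(2+4)p\Sigma\le15pB.$$

*Invalid dominators.* The open stages are fixed before the second pool starts. By Lemma 3, those for which $z^*(x)$ is invalid in that pool have expected total size at most $4qpB$.

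The last two expectations sum to at most $5qpB$. By Markov's inequality, the corresponding total is below $B/4$ except with probability $20qp\le1/q^2$. An audit takes place only when the open total is at least $B$. The flagged total is then at least $B/2$, and the phase returns ALARM. ∎

### 1.5 Proof of Theorem 2

Consider the copy with mode $b$, continued until it returns a set. Let $q_0=\lceil100A/\delta\rceil$ and $q_*=\max\{q_0,|T_b|,3\Lambda\}$. Call a phase *bad* if it returns any of the following:

- an incorrect set;
- ALARM while $q\ge q_*$;
- BUDGET while $V\ge2^{21}H$.

By Lemmas 4, 5 and 7, a phase is bad with conditional probability at most $36/q^2$. The guesses are strictly increasing integers, so these bounds sum to at most $36/(q_0-1)\le\delta/4$. Let $Y$ be the number of bad phases. Then $\mathbb P\{Y>0\}\le\delta/4$. The running product of the factors $8^{\mathbf 1\{\text{bad}\}}e^{-7\cdot36/q^2}$ is a supermartingale, so also $\mathbb E\,8^Y\le e^{7\delta/4}$.

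Let $J=\lceil\log_2(2^{21}H/K)\rceil$, so that $J\le22+2\Lambda$. At most $J+Y$ phases return BUDGET. Hence $V\le2^{22+Y}H$ throughout.

Up to and just after the last alarm raised with $q<q_*$, the guess is at most $q_*^2$. If there is no such alarm, this holds at the start. Afterwards, the guess is squared at most $Y$ times and incremented at most $J+Y$ times. Therefore, throughout,

$$q\le(q_*^2+J+Y)^{2^Y}\qquad\text{and}\qquad L\le5\cdot4^Y\log(q_*^2+J).$$

The product $VL$ at least doubles from one phase to the next. So the copy stops almost surely. By Lemma 3, its number of pulls is at most

$$c\,8^YH\log(q_*^2+J)\le c'\,8^YH\log\frac{A(1+|T_b|)\Lambda}{\delta},$$

where $c'$ is also universal.

Alternating the copies at most doubles the cost of the faster one. Choose $b$ with $1+|T_b|\le\kappa$, as Lemma 1 allows. Taking expectations gives the bound on $\mathbb E\tau$. With probability at least $1-\delta/2$, neither copy has a bad phase. The output is then correct and the bound holds with $Y=0$. By Lemma 1, a correct output satisfies $P^*\subseteq P\subseteq\Pi_\epsilon$. ∎

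### 1.6 Proof of Theorem 1

The proof of Theorem 2 uses the noise only through (S.1). Applying (S.1) to $nn_0$ pulls shows that averages of $n_0$ pulls satisfy it with $\sigma^2/n_0\le\epsilon_0^2$ in place of $\sigma^2$. Since $\gamma\ge\epsilon_0/2$, the averaged problem has $h\le5$, $H\le5K$ and $\Lambda\le3$. Theorem 2 bounds the number of averaged pulls by $cK\log(\kappa/\delta)$. Each costs $n_0\le1+\beta_2^2\sigma^2/\epsilon^2$ pulls. ∎

## 2 PROOF OF THE LOWER BOUND

The hard instances consist of many separate clusters, each of which may contain one exceptional arm. This pattern follows the null-vectors problem of Mallmann-Trenn et al. (2017). We place it along one facet of the cone.

### 2.1 The Instances

Relabel the normals so that $\alpha=\alpha_1$ is the smallest $\alpha_n$. Then $\alpha\le1/\beta_2$. Let the noise be $w_1$ times a $\mathcal N(0,\sigma^2)$ variable, which is norm-subgaussian with parameter $\sigma$.

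No normal is redundant, so there is a vector $a$ with $w_1^{\mathsf T}a=0$ and $w_n^{\mathsf T}a\ge4\epsilon$ for all $n\ge2$. A *cluster* consists of an anchor with mean $o$ and satellites $i=1,2,\dots$. Satellite $i$ is either *low*, with mean $o-ia-2\epsilon\alpha w_1$, or *high*, with mean $o-ia+2\epsilon\alpha w_1$. Within a cluster:

- a low satellite $x$ has $m(x,\text{anchor})=2\epsilon$;
- the anchor uniquely maximizes $w_2^{\mathsf T}f$;
- if exactly one satellite is high, it uniquely maximizes $w_1^{\mathsf T}f$.

The normals $w_1,w_2$ are linearly independent, so some $a'$ satisfies $w_1^{\mathsf T}a'>0>w_2^{\mathsf T}a'$. Place the anchors at multiples of $a'$, so far apart that arms of different clusters are incomparable.

Suppose each cluster has at most one high satellite. Then $P^*=\Pi_\epsilon$ consists of the anchors and the high satellites. This set is the only successful output.

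We use $R$ clusters, each with $n$ *switchable* satellites that share a default state. The parameters, together with an integer $j$, are as follows.

| Case | Default | $R$ | $n$ | $j$ |
|---|---|---|---|---|
| $k\le K/2$ | low | $2j+1$ | $\lfloor(K-k)/R\rfloor$ | $\lfloor(k-1)/3\rfloor$ |
| $k>K/2$ | high | $\lfloor k/2\rfloor$ | $1$ | $\min\{K-k,\lfloor R/2\rfloor\}$ |

Let $\mathcal S_i$ be the family of sets of $i$ switchable satellites from distinct clusters. Instance $S$ is obtained by switching the satellites in $S$.

For $S\in\mathcal S_j$, the first case has $R+j\le k$ Pareto arms and $Rn-j\le K-k$ other arms. The second has $2R-j\le k$ Pareto arms and $j\le K-k$ other arms. Add anchors without satellites, and add permanently low satellites to the first cluster, until these numbers are exactly $k$ and $K-k$. The added arms are the same in all instances.

With $\kappa=1+\min\{k,K-k\}$, both cases satisfy

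$$(R-j)n\ge K/12\qquad\text{and}\qquad j+1\ge\kappa/4.\tag{S.5}$$

In the first case, $(R-j)n\ge\frac R2\cdot\frac{K-k}{2R}\ge K/8$ and $j+1=\lceil k/3\rceil\ge(k+1)/4$. In the second, $R-j\ge R/2\ge k/6$ and $j+1\ge\min\{\kappa,k/4\}$, with $\kappa\le k$.

### 2.2 Proof of Theorem 3

We may assume that $\mathbb E_S\tau<\infty$ for all $S\in\mathcal S_j$. Let $E_S$ be the event that the algorithm stops and outputs the Pareto set of instance $S$. Consider all pairs $(S,y)$ with $S\in\mathcal S_j$ and $S\cup\{y\}\in\mathcal S_{j+1}$.

For a fixed $S'\in\mathcal S_{j+1}$, the $j+1$ events $E_{S'\setminus\{y\}}$, $y\in S'$, are disjoint. Each is a failure on instance $S'$. Hence the average of $\mathbb P_{S\cup\{y\}}(E_S)$ over all pairs is at most $\delta/(j+1)$.

Instances $S$ and $S\cup\{y\}$ differ only in arm $y$. The divergence of one pull of $y$ is $8\epsilon^2\alpha^2/\sigma^2$. Let $\tau_y$ count the pulls of $y$, and let $\mathrm{kl}$ be the binary relative entropy. The change-of-measure inequality (Kaufmann et al., 2016, Lemma 1) gives

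$$\frac{8\epsilon^2\alpha^2}{\sigma^2}\,\mathbb E_S\tau_y\ge\mathrm{kl}\big(\mathbb P_S(E_S),\mathbb P_{S\cup\{y\}}(E_S)\big)\ge\frac34\log\frac1{\mathbb P_{S\cup\{y\}}(E_S)}-\log2,$$

where the second step uses $\mathbb P_S(E_S)\ge3/4$. By Jensen's inequality, $\delta\le1/4$ and (S.5), the average of the right side over all pairs is at least

$$\frac34\log\frac{j+1}\delta-\log2\ \ge\ \frac14\log\frac{j+1}\delta\ \ge\ \frac18\log\frac\kappa\delta.$$

Every $S\in\mathcal S_j$ belongs to exactly $(R-j)n\ge K/12$ pairs. Therefore some $S\in\mathcal S_j$ satisfies

$$\mathbb E_S\tau\ge\frac K{12}\cdot\frac{\sigma^2}{8\epsilon^2\alpha^2}\cdot\frac18\log\frac\kappa\delta\ge\frac{K\beta_2^2\sigma^2}{768\,\epsilon^2}\log\frac\kappa\delta.$$

This instance has $|P^*|=|\Pi_\epsilon|=k$. ∎
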